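# The Price of Pareto Dominance in Optimistic Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one objective, optimistic tree search can replace function values by comparisons without changing its polynomial rate of convergence. We determine what happens with several objectives, measuring the error by the additive ε-indicator over the whole Pareto front after $v$ evaluations. For Lipschitz problems with $n$ variables and Pareto near-optimality dimension $d$, the minimax error with function values is of order $v^{-1/d}$. With Pareto dominance alone, we prove that it is of order $v^{-1/(2d-d^2/n)}$ for every number $m\ge2$ of objectives. Dominance can therefore almost square the cost of optimization. A modification of the selection rule of MO-SOO attains this rate, and loses only a logarithm when the smoothness is unknown. For two objectives, we also find the exact rate of algorithms that rank each objective separately. Finally, we show that the price disappears on generic smooth problems. On an open dense set of twice continuously differentiable, possibly non-convex problems, one deterministic dominance-based algorithm has error $O(v^{-1/(m-1)})$. This exponent does not involve $n$, and on fronts of full dimension it cannot be improved even if the objectives are known.

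## 1 Introduction

Many solvers for black-box Multi-Objective Optimization (MOO) select their candidates by Pareto dominance. Dominance needs neither weights nor common units, and an increasing transformation of an objective leaves it unchanged. Other solvers use the objective values, through scalarizations, quality indicators or Lipschitz bounds. This paper asks how many evaluations are lost by ignoring the values.

For a single objective, optimistic optimization gives a reassuring answer. The algorithms SOO [19] and SequOOL [4] only compare values. SequOOL nevertheless matches, up to logarithms, the rate $v^{-1/d}$ of branch-and-bound with known smoothness, where $d$ is the near-optimality dimension. Al-Dujaili and Suresh [1] carried the approach over to MOO with MO-SOO, which expands non-dominated nodes of a partition tree. Their bound on the ε-indicator counts iterations rather than evaluations, and it stops at a problem-dependent constant, the conflict dimension. Their later analysis of a scalarized method [2] also has an offset.

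Two other lines of work bear on the question. The first concerns particular solvers. It includes Lipschitz covering methods [9, 25], tree-based Pareto learning for Gaussian processes [20], subdivision [8], and derivative-based approximation of smooth Pareto sets [17]. Complexity bounds for derivative-free local search [7, 16] address Pareto criticality rather than the global front. The second line, which is closest to ours, is Teytaud's study of comparison-based MOO. He bounded the number of comparisons from below by entropy arguments [23], and later gave bounds and an algorithm under stronger assumptions on the objectives [24]. In the present paper comparisons are free, and different kinds of feedback are compared on the same class of problems. To our knowledge, matching bounds of this type were not known.

Our first result gives the order of the minimax number of evaluations needed for accuracy $\varepsilon$ on Lipschitz problems.

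| Feedback | Evaluations | Range |
|---|---|---|
| Values (standard) | $\varepsilon^{-d}$ | $m\ge1$ |
| Ranks in each objective | $\varepsilon^{-d-\min\{1,\ d(n-d)/n\}}$ | $m=2$ |
| Pareto dominance | $\varepsilon^{-d-d(n-d)/n}$ | $m\ge2$ |

For example, the three exponents are $3$, $4$ and $5.1$ when $n=10$, $d=3$ and $m=2$. The lower bounds hold for randomized algorithms that may evaluate anywhere and that know the class of problems. For ranks with $m\ge3$, we give bounds that match in part of the parameter range.

Our second result concerns smooth objectives. Here the near-optimality dimension is a poor guide, since it equals $(n+m-1)/2$ already for spherical quadratics. We prove that, for generic smooth objectives, dominance alone finds the entire global front with $O(\varepsilon^{-(m-1)})$ evaluations. Up to a problem-dependent constant, this is the number of points needed to write down the answer.

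Section 2 fixes the notation and the feedback models. Section 3 describes the algorithms, Section 4 proves the bounds, and Section 5 concludes.

## 2 Formal Background

### 2.1 Multi-Objective Optimization

We minimize a continuous map $\mathbf f=(f_1,\dots,f_m)$ on $\mathcal X=[0,1]^n$. Distances are taken in the maximum norm $\|\cdot\|$, and $B(x,t)$ is the closed cube of radius $t$ about $x$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_l$ for the $l$th unit vector, and $t^+=\max\{t,0\}$.

**Definition 1 (Pareto dominance).** We write $y\preceq y'$ if $y_j\le y'_j$ for all $j$. If also $y\ne y'$, then $y$ *dominates* $y'$. The non-dominated elements of $\mathbf f(\mathcal X)$ form the *Pareto front* $\mathcal Y^*$, and their preimages are *Pareto optimal*.

By compactness, every $x$ admits a Pareto optimal $x^*$ with $\mathbf f(x^*)\preceq\mathbf f(x)$.

**Definition 2 (Additive ε-indicator [26]).** The error after evaluating $x^1,\dots,x^v$ is
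$$
\varepsilon(v)=\sup_{y\in\mathcal Y^*}\ \min_{1\le i\le v}\ \max_{1\le j\le m}\big(f_j(x^i)-y_j\big).
$$

As in [1], an algorithm returns the non-dominated points among those it has evaluated. This filtering does not change the error.

**Definition 3 (Feedback).** An algorithm chooses its points sequentially, possibly at random. It is

- *value-based* if it observes each $\mathbf f(x^i)$;
- *rank-based* if it observes only the signs of $f_j(x^i)-f_j(x^l)$, for all $j$ and all evaluated pairs;
- *dominance-based* if it observes only whether $\mathbf f(x^i)\preceq\mathbf f(x^l)$, for all ordered evaluated pairs.

Each model can simulate the next. MO-SOO is dominance-based.

### 2.2 Optimistic Optimization

We use the dyadic partition tree. Its nodes at depth $h$ are the closed dyadic cubes, or cells, of side $r_h=2^{-h}$. A node is *evaluated* at its center and *expanded* by passing to its $2^n$ children. Nodes are compared through their centers. A *Pareto node* is one that contains a Pareto optimal point.

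Following the template of [1], $\mathcal P_h$ denotes the candidates at depth $h$, and $\mathcal Q_h\subseteq\mathcal P_h$ denotes those that are expanded. Thus $\mathcal P_{h+1}$ consists of the children of $\mathcal Q_h$. As in [4], each depth is visited once. Every algorithm below stops when its budget runs out.

## 3 Optimistic Optimization without Objective Values

### 3.1 From One Objective to Several

With one objective, only $k$ nodes have fewer than $k$ nodes ahead of them, ties being broken arbitrarily. A partial order has no such property. On a region where $\mathbf f=(\eta\phi,-\phi)$ with $\eta>0$ tiny, no point dominates another, although essentially only the second objective varies. This effect is known as dominance resistance [14].

A dominance-based algorithm must therefore spend evaluations on finding evidence against a node. The algorithms below differ in the evidence that they collect.

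### 3.2 The Algorithms

The first algorithm discards a node only when a whole block of nodes dominates it. It is related to selection by domination counts [11]. For an integer $q\ge0$, a *block* at depth $h\ge q$ is the set of the $2^{qn}$ depth-$h$ descendants of a node of depth $h-q$.

> **Algorithm 1: BLOCK$(q)$.** Let $\mathcal P_q$ contain all nodes of depth $q$. For $h=q,q+1,\dots$:
> 1. Evaluate all nodes of every block that contains a node of $\mathcal P_h$.
> 2. Discard a node of $\mathcal P_h$ if every node of one of these blocks dominates it.
> 3. Expand the remaining nodes of $\mathcal P_h$.

For $q=0$ this is non-dominated selection. The parameter-free version, **BLOCK**, runs BLOCK$(q)$ for $q=0,\dots,\lfloor\log_2v\rfloor$ with $\lfloor v/(1+\log_2v)\rfloor$ evaluations each. Parallel runs are a standard way of adapting to unknown smoothness [12].

The second algorithm is rank-based. It bins $m-1$ objectives and optimizes the remaining one, as in [21]. Since values are unavailable, it obtains the bins by using a segment of the decision space as a ruler.

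> **Algorithm 2: RULER$(k_0,k_1,\dots)$.** Let $\mathcal P_0$ contain the root. For $h=0,1,\dots$:
> 1. Evaluate $\mathcal P_h$.
> 2. For each $j\ge2$, join the centers in $\mathcal P_h$ with the least and the greatest $f_j$. Evaluate $2^h+1$ equally spaced points of this segment, including its ends. The *$j$-level* of a node is the number of these points at which $f_j$ is at most the node's value.
> 3. Group the nodes that have the same $j$-level for all $j\ge2$. In each group, expand the $k_h$ nodes with least $f_1$, or all nodes if there are fewer.

The third algorithm is dominance-based and is meant for smooth problems. Since Pareto optimal points may lie on the boundary, it subdivides each face $F$ of $\mathcal X$ separately, including $\mathcal X$ itself. Identify $F$ with $[0,1]^k$, and let $Q$ be a cell of $F$ with side $r=r_h$ and center $x_Q$.

The *skeleton* of $Q$ consists of the points of the grid $r^2\mathbb Z^k$ that lie on faces of $Q$ of dimension at most $m-1$. For $k\ge m$, let
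$$
W_h=\{w\in r\mathbb Z^k:\ \|w\|=1,\ w\text{ has at most }m\text{ non-zero entries}\}.
$$
Both sets have $O(r^{-(m-1)})$ elements. Put $E=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$. Given a parameter $R$ and $a\in E$, let $x_a$ be the point $x_Q+Rra$ with each coordinate clipped to $[r/2,1-r/2]$.

> **Algorithm 3: SHIFT$(i)$.** Set $R=2^i$, where $i\ge1$. Start with all cells of depth $2i$ on all faces. For $h=2i,2i+1,\dots$, and for each current cell $Q$:
> 1. Evaluate the skeleton of $Q$.
> 2. If $k\ge m$, discard $Q$ when some $w\in W_h$ satisfies
> $$\mathbf f\big(x_a+r^2(w+Rrb)\big)\preceq\mathbf f(x_a)\qquad\text{for all }a,b\in E.\tag{1}$$
> 3. Expand $Q$ unless it was discarded.

All points in (1) are feasible, because $r\le1/4$ and $Rr\le1/R\le1/2$. The parameter-free version, **SHIFT**, gives $\lfloor2^{-i}v\rfloor$ evaluations to SHIFT$(i)$ for each $i\ge1$.

### 3.3 A Worked Example

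Consider the example of [1], namely $f_{1,2}(x)=(x_1\mp0.25)^2+(x_2-0.66)^2$ on a square. Its Pareto set is a horizontal segment. Moving vertically by $t$ from this segment adds $t^2$ to both objectives.

A method that prunes by Lipschitz bounds covers a strip of width about $\sqrt\varepsilon$ by cells of side about $\varepsilon$, at a cost of order $\varepsilon^{-3/2}$. SHIFT needs only cells of side $r\approx\sqrt\varepsilon$. It retains $O(1/r)$ of them and samples their edges with spacing $r^2$. The horizontal edges next to the segment then give error $O(\varepsilon)$ at a cost of $O(1/\varepsilon)$.

## 4 Convergence Analysis

We first state the assumptions. We then prove the finite-time upper and lower bounds for Lipschitz problems, followed by the asymptotic rate for smooth problems.

### 4.1 Assumptions

We measure suboptimality by the Pareto gap used in multi-objective bandits [3]:
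$$
\Delta(x)=\max_{x'\in\mathcal X}\ \min_{1\le j\le m}\big(f_j(x)-f_j(x')\big).
$$
It is non-negative and vanishes at Pareto optimal points. The maximum is attained at a Pareto optimal $x'$. The gap of a node is the gap of its center. Fix $0<d<n$ and write $c=n-d$.

- **A1 (Lipschitz continuity).** Each $f_j$ is $1$-Lipschitz.
- **A2 (Pareto near-optimality dimension).** $\operatorname{vol}\{x:\Delta(x)\le t\}\le Ct^{c}$ for all $t>0$, where $C\ge1$.

Let $\mathcal F(d,C)$ be the class of problems that satisfy A1 and A2. Assumption A2 says that $O(t^{-d})$ cells of side $t$ are $t$-optimal, and it is automatic for $t\ge1$. For $m=1$ it is the usual near-optimality condition [6, 19]. The constant $1$ in A1 is a choice of units, which rank-based and dominance-based algorithms do not see.

Section 4.3 uses a different assumption. Let $\Lambda$ be the probability simplex in $\mathbb R^m$. On a face $F$ of dimension $k$, all derivatives are taken along $F$, and we put
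$$
\Phi(x,\lambda)=\sum_j\lambda_j\nabla f_j(x)\in\mathbb R^k .
$$

- **A3 (Regularity).** The map $\mathbf f$ is $C^2$ on a neighborhood of $\mathcal X$. On each face $F$ of dimension $k\ge m$:
  - (a) every zero of each $\nabla f_j$ lies in the relative interior of $F$ and has an invertible Hessian;
  - (b) the derivative of $\Phi$, with $\lambda$ varying in the affine hull of $\Lambda$, is surjective at every zero of $\Phi$ in $F\times\Lambda$.

Conditions of this kind go back to Smale [22]. They allow many local fronts and disconnected global fronts.

**Lemma 1.** *Assumption A3 holds on an open dense subset of $C^2(\mathcal X,\mathbb R^m)$. If $\mathbf f$ is $C^\infty$, it holds for $x\mapsto\mathbf f(x)+Ax$ for almost every matrix $A$.*

*Proof.* Both conditions are open by compactness of $F$ and $F\times\Lambda$. Let $\mathbf f$ be $C^\infty$. The critical values of $\nabla f_j$ form a null set by Sard's theorem. The image of the relative boundary of $F$ under $\nabla f_j$ is also null. This gives (a) for almost every $A$.

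The perturbed map $\Phi$ is a submersion in $A$, since $\sum_j\lambda_j=1$. The transversality theorem [13] states that a regular value of a smooth family of maps is a regular value of almost every member. This gives (b). Density follows because polynomials are dense in $C^2$. ∎

### 4.2 Finite-Time Performance

In this section, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n,m,d,C$. Define
$$
d_{\rm dom}=d+\frac{dc}{n}=2d-\frac{d^2}{n}.
$$
Let $\mathcal E_{\rm val}(v)$, $\mathcal E_{\rm rank}(v)$ and $\mathcal E_{\rm dom}(v)$ denote the infimum of $\sup_{\mathbf f\in\mathcal F(d,C)}\mathbb E\,\varepsilon(v)$ over the algorithms of the three kinds.

#### 4.2.1 Bounding the Indicator from Above

**Lemma 2.** *Assume A1 and A2.*

1. *If $\mathbf f(x')\preceq\mathbf f(x)+t\mathbf 1$, then $\Delta(x')\le\Delta(x)+t$. In particular, $\Delta$ is $1$-Lipschitz, and Pareto nodes of depth $h$ have gap at most $r_h/2$.*
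2. *At most $C(t+r_h/2)^c\,r_h^{-n}$ nodes of depth $h$ have gap at most $t$.*
3. *Once all Pareto nodes of depth $h$ are evaluated, the error is at most $r_h/2$.*

*Proof.* Parts 1 and 3 follow from the definitions and A1. The cells counted in part 2 have volume $r_h^n$ and lie in $\{\Delta\le t+r_h/2\}$. ∎

For reference, we recall the usual branch-and-bound argument (see [5, 19] for $m=1$). Discard a node of $\mathcal P_h$ if another one is better by more than $r_h/2$ in every objective. By Lemma 2, no Pareto node is discarded. Hence every node with gap above $r_h$ is discarded, and depth $H$ is completed within $O(2^{dH})$ evaluations. Therefore
$$
\mathcal E_{\rm val}(v)\lesssim v^{-1/d}.\tag{2}
$$

BLOCK replaces the numerical margin in this rule by the size of a block.

**Lemma 3.** *Assume A1 and A2. Let $q\le H$ and $2^{qn}>C2^{dH}$. Then BLOCK$(q)$ evaluates all Pareto nodes of depth $H$ within $O(2^{qc+dH})$ evaluations.*

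*Proof.* Let $q\le h\le H$. A node that dominates a Pareto node of depth $h$ has gap at most $r_h/2$. There are at most $C2^{dh}<2^{qn}$ such nodes at depth $h$, so they cannot fill a block. Thus no Pareto node is discarded. Since the parent of a Pareto node is a Pareto node, $\mathcal P_h$ contains all Pareto nodes of depth $h$.

Put $R=2^q$, and suppose that a center $x$ in $\mathcal P_h$ has $\Delta(x)>Rr_h$. Some Pareto optimal $x^*$ is then better than $x$ by more than $Rr_h$ in every objective. The block of a node containing $x^*$ has been evaluated, and all its centers lie within $Rr_h$ of $x^*$. By A1 they all dominate $x$. Hence every node of $\mathcal Q_h$ has gap at most $Rr_h$.

Each center evaluated at depth $h+1$ lies within $Rr_{h+1}+r_h/2\le Rr_h$ of a center in $\mathcal Q_h$. Its gap is therefore at most $4Rr_{h+1}$. By Lemma 2, there are at most $C(5R)^c2^{d(h+1)}$ such centers. Depth $q$ costs $R^n=R^c2^{dq}$ evaluations. Summing over the depths proves the lemma. ∎

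**Theorem 1 (Error of BLOCK).** *Under A1 and A2, and for $v\ge2$, the parameter-free algorithm BLOCK satisfies*
$$
\varepsilon(v)\lesssim\Big(\frac{\log v}{v}\Big)^{1/d_{\rm dom}}.
$$
*For a suitable $q=q(v,n,d,C)$, BLOCK$(q)$ satisfies $\varepsilon(v)\lesssim v^{-1/d_{\rm dom}}$.*

*Proof.* Given $H$, take the least $q$ with $2^{qn}>C2^{dH}$. Since $d<n$, we have $q\le H$ for all large $H$. Moreover, $2^{qc}\lesssim2^{dHc/n}$. By Lemmas 2 and 3, error $2^{-H}$ is reached within $O(2^{d_{\rm dom}H})$ evaluations. Taking $H$ as large as the budget allows proves the second claim; bounded budgets are covered by $\varepsilon(v)\le1$.

For the first claim, apply this with budget $\lfloor v/(1+\log_2v)\rfloor$. The resulting $q$ satisfies $2^{qn}\le v$, so BLOCK includes that run. ∎

**Remark 1.** The same algorithm handles unknown Hölder conditions $|f_j(x)-f_j(x')|\le L_j\|x-x'\|^{\alpha_j}$. Redefine $\Delta(x)$ as the largest $t$ for which some point improves on $x$ by at least $L_jt^{\alpha_j}$ in each objective $j$. If $f_j(x')\le f_j(x)+L_jt^{\alpha_j}$ for all $j$, then $\Delta(x')\le2^{1/\min_j\alpha_j}\max\{\Delta(x),t\}$. Using this in place of Lemma 2(1) changes only constants. Under A2, the error in objective $j$ is then $O((\log v/v)^{\alpha_j/d_{\rm dom}})$.

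**Theorem 2 (Error of RULER).** *Under A1 and A2, RULER with $k_h=\lceil2^cC2^{dh}\rceil$ satisfies $\varepsilon(v)\lesssim v^{-1/(d+m-1)}$.*

*Proof.* Consecutive points of the $j$th ruler differ in $f_j$ by at most $r_h$. Their values start at the least value in $\mathcal P_h$ and end at the greatest. So if two centers in $\mathcal P_h$ satisfy $f_j(x)+r_h<f_j(x')$, some ruler value lies in $(f_j(x),f_j(x')]$, and their $j$-levels differ. Nodes of one group thus differ by at most $r_h$ in each of $f_2,\dots,f_m$.

Consider a Pareto node of $\mathcal P_h$. Every node of its group that is at least as good in $f_1$ has gap at most $3r_h/2$. By Lemma 2 there are at most $k_h$ such nodes, so the Pareto node is expanded. There are at most $(2^h+1)^{m-1}$ groups. Hence all Pareto nodes of depth $H$ are evaluated within $O(2^{(d+m-1)H})$ evaluations. ∎

For $m=1$, this recovers the fact that comparisons attain the rate (2).

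#### 4.2.2 Bounding the Indicator from Below

Single-objective lower bounds hide a narrow well in a near-optimal plateau [6]. Assumption A2 limits the volume of that plateau. With several objectives, we build many plateaus, of which only one is near-optimal at the target accuracy, and the feedback does not reveal which. The constants in these constructions do not depend on $C$.

For a large integer $\ell$, set
$$
s=2^{-\ell-3},\qquad\delta=s^{n/c},\qquad\kappa=\delta/s=s^{d/c}.
$$
Thus $s^n=\delta^c$, and $\kappa\to0$ as $\ell\to\infty$. We will use the inequality
$$
\min\{s,t/\kappa\}^n=\delta^c\min\{1,t/\delta\}^n\le t^c.\tag{3}
$$

**Lemma 4.** *For $0\le\beta<n$, there is a set $S$ of centers of depth-$\ell$ cells such that:*

1. *$|S|\asymp s^{-\beta}$;*
2. *for $s\le t\le1$, the set $S$ is covered by $O(t^{-\beta})$ cubes of radius $t$;*
3. *the first coordinate takes $\asymp s^{-\min\{\beta,1\}}$ values on $S$, each the same number of times.*

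*Proof.* Choose $\beta_1,\dots,\beta_n\in[0,1]$ with sum $\beta$ and $\beta_1=\min\{\beta,1\}$. Keep the cells whose lower corner has $l$th binary digit zero in coordinate $i$ whenever $\lfloor\beta_il\rfloor=\lfloor\beta_i(l-1)\rfloor$. At each depth $h\le\ell$, their ancestors form a product set with $2^{\lfloor\beta_ih\rfloor}$ choices in coordinate $i$. All three claims follow. ∎

Distinct points of $S$ are at least $8s$ apart. In each cube $B(u,s)$ with $u\in S$, place $\asymp(s/\delta)^n=\delta^{-d}$ disjoint cubes $B(z,3\delta)$. Let $Z$ be the set of their centers, so that
$$
|Z|\asymp\delta^{-(d+\beta c/n)}.\tag{4}
$$
Draw $z$ uniformly from $Z$. We call $B(z,3\delta)$ the *well*, and put $\zeta(x)=(3\delta-\|x-z\|)^+$.

**Lemma 5.** *Suppose that, for all large $\ell$ and for each algorithm of a given kind with budget $v$, there are a random problem in $\mathcal F(d,C)$ and a reference run, independent of $z$, such that:*

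1. *evaluating only outside the well leaves an error $\gtrsim\delta$;*
2. *outside an event of probability at most $1/4$, the actual run equals the reference run whenever the latter avoids the well.*

*Then the minimax error for this kind of algorithm is $\gtrsim v^{-1/(d+\beta c/n)}$.*

*Proof.* Take the least admissible $\ell$ with $|Z|\ge4v$. The reference run meets the well with probability at most $v/|Z|\le1/4$. So the actual run misses it with probability at least $1/2$, and the average error is $\gtrsim\delta$. Some fixed problem has at least the average expected error. Now use (4). ∎

The classical case is $\beta=0$, with $S=\{u\}$ and $f_j(x)=\operatorname{dist}(x,B(u,s))-\zeta(x)$ for all $j$. Here $\Delta(x)=\|x-z\|$ in the well, and $\Delta(x)=\operatorname{dist}(x,B(u,s))+3\delta$ elsewhere. Since $s^n=\delta^c$, A2 holds when $C$ is large enough. The reference run is the run without $\zeta$, and so
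$$
\mathcal E_{\rm val}(v)\gtrsim v^{-1/d}.\tag{5}
$$

**Theorem 3 (Lower bound for dominance).** *If $m\ge2$ and $C\ge C_0(n,d)$, then $\mathcal E_{\rm dom}(v)\gtrsim v^{-1/d_{\rm dom}}$.*

*Proof.* Take $\beta=d$. Fix $u_0\in S$ and remove from $Z$ the points in $B(u_0,s)$, which preserves (4). Let $u_*\in S$ be the point with $z\in B(u_*,s)$.

*The problem.* Set $\theta_{u_0}=1$. Given $z$, draw the other numbers $\theta_u$ independently, with $\theta_{u_*}$ uniform on $(1-\kappa,1)$ and the rest uniform on $(0,1/2)$. Let $U=\bigcup_{u\in S}B(u,2s)$, and define
$$
\omega(x)=\operatorname{dist}(x,U),\qquad\pi(x)=(s-\|x-u_0\|)^+,
$$
$$
\phi(x)=\theta_u\min\{s,\ 2s-\|x-u\|\}\ \text{ on }B(u,2s),\qquad\phi=0\ \text{ off }U.
$$
For a number $\eta\in(0,1/2]$ chosen below, put
$$
f_1=\omega+\eta\phi-\pi-\zeta,\qquad f_2=\dots=f_m=\omega-\phi-\kappa\pi-\zeta .
$$
The four functions $\omega,\phi,\pi,\zeta$ are $1$-Lipschitz and vary on disjoint regions, so A1 holds. Below we list only the first two objectives.

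Outside the well we have $f_2\ge-s-\delta$, whereas $f_2(z)\le-s-2\delta$. This gives condition 1 of Lemma 5.

*Assumption A2.* Let $t\le1$. We bound the volume of $\{\Delta\le t\}$ in four regions. In the first three, we compare $\mathbf f(x)$ with $\mathbf f(u_0)=(\eta s-s,\,-s-\delta)$.

- Outside $B(u_0,2s)\cup B(u_*,2s)$, we have $\Delta\ge\omega+s/2$. So $\Delta(x)\le t$ forces $t\ge s/2$ and $\operatorname{dist}(x,S)\le4t$. By Lemma 4, the volume is $O(t^{c})$.
- In those two cubes, but outside $B(u_0,s)$ and the well, we have $\Delta\ge\delta$. This region contributes only when $t\ge\delta$, and its volume is $O(s^n)=O(\delta^c)$.
- In $B(u_0,s)$, we have $\Delta(x)\ge\kappa\|x-u_0\|$. By (3), the volume is $O(t^c)$.
- In the well, comparison with $z$ gives $\Delta(x)\ge\|x-z\|$. The volume is $O(t^n)$.

Thus A2 holds, with a constant that is independent of $\ell$, $z$, $\theta$ and $\eta$.

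*The reference run.* Call a point *inner* if $\pi>0$, *outer* if $\omega>0$, and *middle* otherwise. Outside the well, the objective vectors of inner, middle and outer points are, respectively,
$$
(\eta s-\pi,\ -s-\kappa\pi),\qquad(\eta\phi,\ -\phi),\qquad(\omega,\ \omega),\tag{6}
$$
where $0\le\phi\le s$. Run the algorithm with the following answers.

- Inner points dominate middle points, and both dominate outer points.
- Inner points are ordered by $-\pi$, and outer points by $\omega$.
- Two middle points are equal if both lie on the boundary of $U$, or if they lie in the same cube $B(u,2s)$ and have the same value of $\min\{s,2s-\|x-u\|\}$. Otherwise they are incomparable.

These answers do not involve $z$, $\theta$ or $\eta$. The run has finitely many points. We may therefore fix $\eta$ so small that, with probability at least $3/4$, none of them satisfies $0<\omega+\pi\le\eta s$. Given the run and $z$, almost surely no two of its points in different cubes share a non-zero value of $\phi$.

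Suppose that both events occur and that the reference run avoids the well. Then (6) shows that every answer was correct for $\mathbf f$, so the two runs coincide. Lemma 5 completes the proof. ∎

**Remark 2.** The error in this proof occurs in the minimum of $f_2$ alone. Theorem 3 therefore also applies to the largest entry of the objective-wise loss studied in [1].

A rank-based algorithm would find $u_*$ above by comparing values of $f_2$. To defeat ranks, we start from one fixed problem and apply increasing transformations that move a chosen plateau close to the front.

**Theorem 4 (Lower bound for ranks).** *If $m\ge2$ and $C\ge C_0(n,m,d)$, then*
$$
\mathcal E_{\rm rank}(v)\gtrsim v^{-1/(d+\gamma)},\qquad\gamma=\min\Big\{\frac{dc}{n},\ 1+\frac{(m-2)d}{n}\Big\}.
$$

*Proof.* Take $\beta=\min\{d,\ 1+(m-1)d/c\}$, so that $\beta c/n=\gamma$. A *column* is the set of points of $S$ with a given first coordinate $\xi$. Each column has $N\asymp s^{-(\beta-1)^+}$ points. Since $s/\delta=s^{-d/c}$,
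$$
N\lesssim(s/\delta)^{\mu},\qquad\mu=\min\{c,m-1\}.\tag{7}
$$
Label the points $u$ of each column by vectors $a_u$ in the simplex $\{a\in\mathbb R^m:a\succeq0,\ \sum_ja_j=s\}$, at mutual distances $\gtrsim sN^{-1/(m-1)}$.

*The fixed problem.* Put $o_\xi=\xi\,(-1,1,\dots,1)\in\mathbb R^m$. For each column $\xi$, we prescribe values on two kinds of *pieces*:

- each *plateau* $B(u,s)$, with $u$ in the column, has the constant value $o_\xi+a_u$;
- each *pit* $p_{\xi,l}=(\xi+2s+ls/m,0,\dots,0)$, with $1\le l\le m$, has the value $o_\xi+s(\mathbf e_l-\mathbf 1)$.

Distinct pieces are at least $s/m$ apart, and the value prescribed at $x$ is within $4s$ of $x_1(-1,1,\dots,1)$. The prescription is therefore $L$-Lipschitz with $L=1+8m$. By McShane's theorem [18], each coordinate extends to $\mathcal X$ with the same constant. Call the extension $\mathbf g_0$.

Let $D(x)$ be the distance to the union of the pieces, and set $\mathbf g=\mathbf g_0+(L+1)D\,\mathbf 1$. Then $\mathbf g$ takes the prescribed values. If $y$ is the value of a piece nearest to $x$, then
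$$
\mathbf g(x)\succeq y+D(x)\mathbf 1.\tag{8}
$$

*The random problem.* Let the well lie in the plateau with column $\xi^*$ and label $a^*$, and write $o^*=o_{\xi^*}$. Let $\psi_j$ be the continuous increasing function that fixes $o_j^*$, has slope $\kappa$ on $[o^*_j,o^*_j+a^*_j]$, and has slope $1$ elsewhere. Define
$$
f_j=\psi_j\circ g_j-\zeta .
$$
Outside the well, $\mathbf f$ and $\mathbf g$ induce the same ranks. So the run on $\mathbf g$ serves as the reference run.

The value $y$ of every piece satisfies $y_j\ge o_j^*$ for some $j$. This is immediate in column $\xi^*$. Take $j=1$ if $\xi<\xi^*$, and $j=2$ if $\xi>\xi^*$. By (8), every $x$ outside the well has $f_j(x)\ge o_j^*$ for some $j$. On the other hand, $\mathbf f(z)\preceq o^*-2\delta\mathbf 1$. This gives condition 1 of Lemma 5.

*Assumption A2.* Let $t\le1$. In the well, $\Delta(x)\ge\|x-z\|$, which contributes volume $O(t^n)$. Now let $x$ lie outside the well and satisfy $\Delta(x)\le t$. Comparison with a nearest piece gives
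$$
t\ \ge\ \min_j\big[\psi_j(y_j+D)-\psi_j(y_j)\big]\ \ge\ \max\{D-s,\ \kappa D\},\qquad D=D(x).\tag{9}
$$

If $t\ge s/m$, then $D\le(m+1)t$. Every piece lies within $3s$ of $S$ or of its projection on the first axis. By Lemma 4, the volume is $O(t^{n-\beta})=O(t^c)$.

Suppose that $t<s/m$, so that $D\le2s$. In a column $\xi\ne\xi^*$, each $\psi_j$ has slope $1$ within distance $2s$ of $o_{\xi,j}$. There are three cases for the nearest piece.

- *A pit with $\xi\ne\xi^*$.* The first inequality in (9) gives $D\le t$. There are $O(s^{-d})$ pits, so the volume is $O(s^{-d}t^n)=O(t^c)$.
- *One of the $m$ pits with $\xi=\xi^*$.* Here $D\le\min\{2s,t/\kappa\}$. By (3), the volume is $O(t^c)$.
- *A plateau $B(u,s)$ in column $\xi$.* The pit $p_{\xi,l}$ improves on $x$ by at least $s>t$ in every objective other than $l$. Hence
$$
\psi_l(o_{\xi,l}+a_{u,l})-\psi_l(o_{\xi,l})\le t\qquad\text{for all }l.\tag{10}
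$$

It remains to count the plateaus that satisfy (10). If $\xi\ne\xi^*$, summing over $l$ gives $s\le mt$, which is impossible. If $\xi=\xi^*$, the left side of (10) is at least $\kappa a_{u,l}$ and at least $a_{u,l}-a_l^*$. Summing the first bound gives $\delta\le mt$. The second gives $\|a_u-a^*\|\le mt$, because the two labels have the same sum. By the separation of the labels and (7), the number of such plateaus is
$$
\lesssim1+N(t/s)^{m-1}\lesssim1+(t/\delta)^\mu\lesssim(t/\delta)^c .
$$
Each contributes volume $O(s^n)=O(\delta^c)$, for a total of $O(t^c)$.

Finally, divide $\mathbf f$ by $2L+2$ to obtain A1. This changes only constants, and Lemma 5 applies. ∎

#### 4.2.3 The Minimax Rates

Combining (2), (5) and Theorems 1–4 gives the first main result.

**Theorem 5 (The price of dominance).** *Let $m\ge2$, $0<d<n$ and $C\ge C_0(n,m,d)$. Then*
$$
\mathcal E_{\rm val}(v)\asymp v^{-1/d},\qquad\mathcal E_{\rm dom}(v)\asymp v^{-1/(2d-d^2/n)},
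$$
*and, with $\gamma$ as in Theorem 4 and $\gamma'=\min\{d(n-d)/n,\ m-1\}$,*
$$
v^{-1/(d+\gamma)}\lesssim\mathcal E_{\rm rank}(v)\lesssim v^{-1/(d+\gamma')}.
$$

The bounds for ranks coincide when $m=2$. They also coincide when $d(n-d-m+2)\le n$, in particular when $d\le1$ or $m\ge n-d+1$. In that range, the full rankings of all objectives give no better rate than dominance.

### 4.3 Asymptotic Performance on Smooth Problems

We now fix $m\ge2$ and a problem that satisfies A3. The letter $M$ denotes constants that depend only on $\mathbf f$, $n$ and $m$, and may change from line to line. We show that test (1) is safe, that it leaves few cells, and that the skeletons of these cells cover the front.

**Lemma 6.** *For all sufficiently large $i$, SHIFT$(i)$ never discards a cell of a face $F$ that contains a Pareto optimal point of the relative interior of $F$.*

*Proof.* Only faces of dimension $k\ge m$ matter. By A3(a), each $\nabla f_j$ has finitely many zeros in $F$. Choose $\nu>0$ and then $\rho>0$ so that, for each such zero $x^\circ$ with Hessian $H$, we have $B(x^\circ,3\rho)\subset F$ and
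$$
\|Hw\|\ge2\nu,\qquad\|(\nabla^2f_j(x)-H)w\|\le\nu
$$
whenever $\|w\|=1$ and $x\in B(x^\circ,3\rho)$. Choose $\nu'\in(0,\nu]$ so that $\|\nabla f_j\|\ge\nu'$ at distance at least $\rho$ from the zeros of $\nabla f_j$. Assume $R\ge1/\rho$, so that $r\le Rr\le\rho$.

Suppose that $w$ satisfies (1) for a cell $Q$, and fix $j$. Taylor's formula gives
$$
\nabla f_j(x_a)\cdot(w+Rrb)\le Mr^2\qquad(a,b\in E).\tag{11}
$$
We claim that
$$
\nabla f_j(x_Q)\cdot w\le Mr^2-\nu'Rr.\tag{12}
$$
If $x_Q$ is at distance at least $\rho$ from the zeros of $\nabla f_j$, choose $b\in E$ with $\nabla f_j(x_Q)\cdot b\ge\nu'$. Then (11) with $a=0$ gives (12).

Otherwise $x_Q\in B(x^\circ,\rho)$ for a zero $x^\circ$, and no point $x_a$ is clipped. Choose $a\in E$ with $a\cdot Hw\ge2\nu$. Integrating the Hessian from $x_Q$ to $x_a$ gives
$$
\big(\nabla f_j(x_a)-\nabla f_j(x_Q)\big)\cdot w\ge\nu Rr .
$$
Then (11) with $b=0$ gives (12).

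It follows that $\nabla f_j(x)\cdot w\le(M-\nu'R)r$ for all $x\in Q$ and all $j$. For large $R$ this is negative. So $w$ strictly decreases every objective at each point of $Q$ in the relative interior of $F$, and no such point is Pareto optimal. ∎

**Lemma 7.** *For fixed $i$, SHIFT$(i)$ expands $O(r_h^{-(m-1)})$ cells at depth $h$.*

*Proof.* A face of dimension at most $m-1$ has no more cells than this. On any other face, consider the usual measure of criticality [10],
$$
\sigma=\min_{\lambda\in\Lambda}\|\Phi(x_Q,\lambda)\|_2 .
$$
Suppose that $\sigma>0$, and let $g$ be the element of least Euclidean norm in the convex hull of the gradients at $x_Q$. Then $w_0=-g/\sigma$ satisfies $\nabla f_j(x_Q)\cdot w_0\le-\sigma$ for all $j$.

Minimize $\|w'\|_1$ subject to the $m$ equations $D\mathbf f(x_Q)w'=D\mathbf f(x_Q)w_0$. A basic optimal solution of this linear program has at most $m$ non-zero entries, and $0<\|w'\|\le\|w_0\|_1\le n$. Rounding the entries of $w'/\|w'\|$ to multiples of $r$ gives $w\in W_h$ with
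$$
\nabla f_j(x_Q)\cdot w\le-\sigma/n+Mr\qquad\text{for all }j.
$$
Since $\|x_a-x_Q\|\le Rr$, Taylor's formula yields
$$
f_j\big(x_a+r^2(w+Rrb)\big)-f_j(x_a)\le r^2(-\sigma/n+MRr)
$$
for all $a$, $b$ and $j$. Thus every expanded cell has $\sigma=O(r)$.

For an expanded cell $Q$, let $\lambda_Q$ attain $\sigma$. Then $\|\Phi\|=O(r)$ on $Q\times(\Lambda\cap B(\lambda_Q,r))$. These sets overlap only in null sets, and each has measure at least a constant times $r^{k+m-1}$.

By A3(b), the $k$ components of $\Phi$ are part of a $C^1$ coordinate system near each zero. By compactness, the set $\{\|\Phi\|\le t\}\subset F\times\Lambda$ therefore has measure $O(t^k)$. Hence there are $O(r^k/r^{k+m-1})$ expanded cells. ∎

**Lemma 8.** *Let $x^*$ be a Pareto optimal point in the relative interior of a face $F$. Let $Q\ni x^*$ be a cell of $F$ with side $r$. Then some point $x$ of the skeleton of $Q$ satisfies $\|\mathbf f(x)-\mathbf f(x^*)\|\le Mr^2$.*

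*Proof.* The Jacobian $J=D\mathbf f(x^*)$ along $F$ has rank at most $m-1$. Otherwise it would be surjective, and some feasible direction would decrease all objectives. Consequently, a vertex $x'$ of the non-empty polytope $\{x\in Q:J(x-x^*)=0\}$ lies on a face of $Q$ of dimension at most $m-1$. Taylor's formula gives $\|\mathbf f(x')-\mathbf f(x^*)\|\le Mr^2$. Some point of the skeleton lies within $r^2$ of $x'$. ∎

**Theorem 6 (Error of SHIFT).** *Let $m\ge2$, and let $\mathbf f$ satisfy A3. The deterministic, parameter-free, dominance-based algorithm SHIFT satisfies*
$$
\varepsilon(v)=O\big(v^{-1/(m-1)}\big)\qquad(v\to\infty).
$$
*Suppose in addition that $\mathcal Y^*$ contains the non-empty zero set of a $C^1$ function $G$ with positive partial derivatives on an open subset of $\mathbb R^m$. Then every set of $v$ feasible points has error $\Omega(v^{-1/(m-1)})$.*

*Proof.* Fix $i$ as in Lemma 6. Each cell costs $O(r_h^{-(m-1)})$ evaluations. By Lemma 7, SHIFT$(i)$ completes depth $H$ within $O(r_H^{-2(m-1)})$ evaluations. Every Pareto optimal point lies in the relative interior of some face, so Lemmas 6 and 8 show that the error is then $O(r_H^2)$. This run receives $\lfloor2^{-i}v\rfloor$ evaluations, which proves the upper bound.

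The lower bound is a covering argument. Take a cube about a zero of $G$ on which all partial derivatives lie in $[\tau,1/\tau]$, for some $\tau>0$. Let $\Gamma$ be the part of $\{G=0\}$ in a sufficiently small concentric cube, and let $\varepsilon$ be small.

Suppose that $\mathbf f(x)\preceq y+\varepsilon\mathbf 1$ and $\mathbf f(x)\preceq y'+\varepsilon\mathbf 1$, where $y,y'\in\Gamma$. Put $\bar y=\min(y,y')+\varepsilon\mathbf 1$, with the minimum taken coordinatewise. If $G(\bar y)<0$, then $G(\bar y+t\mathbf 1)=0$ for some $t>0$, and $\mathbf f(x)$ would dominate a point of the front. Hence
$$
0\le G(\bar y)\le m\varepsilon/\tau-\tau\max_j(y_j-y_j')^+ .
$$
By symmetry, $\|y-y'\|\le m\varepsilon/\tau^2$. Each feasible point therefore serves a subset of $\Gamma$ of diameter $O(\varepsilon)$. Covering the hypersurface $\Gamma$ requires $\Omega(\varepsilon^{-(m-1)})$ such subsets. ∎

### 4.4 Illustration

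*A non-smooth problem.* The test problem of [1] has $f_1(x)=\|x-\frac14\mathbf 1\|^{\alpha_1}$ and $f_2(x)=\|x-\frac34\mathbf 1\|^{\alpha_2}$, with $\alpha_j\ge1$. Let $n\ge2$. The powers do not affect a dominance-based run, and they increase the error by at most a constant factor, so take $\alpha_j=1$. Comparison with points of the diagonal gives
$$
\Delta(x)\ \ge\ \tfrac12\big(f_1(x)+f_2(x)-\tfrac12\big)\ \ge\ \tfrac12\big(\max_ix_i-\min_ix_i\big).
$$
Thus A2 holds with $d=1$, and BLOCK has error $O((\log v/v)^{n/(2n-1)})$. The bound of [1] for this problem does not fall below its positive conflict dimension.

*A smooth problem.* Let $2\le m\le n$ and $f_j(x)=\|x-p_j\|_2^2$, where the $p_j$ are affinely independent interior points. All Hessians equal $2I$ and A3 holds. The front also satisfies the second hypothesis of Theorem 6. The minimax theorem gives
$$
\Delta(x)=\min_{\lambda\in\Lambda}\Big\|x-\sum_j\lambda_jp_j\Big\|_2^2 ,
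$$
so the least admissible $d$ is $(n+m-1)/2$. Even with values, the near-optimality bound (2) yields only $O(v^{-2/(n+m-1)})$. SHIFT attains the optimal order $v^{-1/(m-1)}$ without them. For two objectives, its error is of order $1/v$ in every dimension.

## 5 Conclusion

On Lipschitz problems, restricting an algorithm to Pareto dominance changes the optimal exponent from $d$ to exactly $2d-d^2/n$ as soon as there are two objectives. This limit applies to MO-SOO and to any other solver that sees only dominance, and BLOCK attains it. Solvers that use distances in the objective space, such as NSGA-II with its crowding distance [15], fall outside this model. On generic smooth problems, dominance costs only a constant factor whenever the front has a regular piece of full dimension.

The results have limits. The constants grow exponentially with $n$, and those of Theorem 6 depend on the problem. We have not tested the algorithms numerically. We also leave open the exact rank-based exponent when $m\ge3$ and $d(n-d-m+2)>n$, and whether the logarithm in Theorem 1 is needed when $d$ is unknown.
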